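# A Short Proof of the Linear-Size Simulation of Asymmetric Networks by Symmetric Hopfield Nets

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Šíma, Orponen, and Antti-Poika that a computation of $n$ asymmetrically connected binary neurons, converging within $t^*$ parallel steps, can be simulated by a symmetric Hopfield net of $6n+2$ neurons that converges within $4t^*$ steps. We obtain the simulating net as the gradient of one explicit quadratic polynomial and verify it by reading off six partial derivatives. It has $6n$ neurons and spends three steps per simulated update. As a complement, we show that two further neurons let the net detect convergence and stop its own clock.

## 1 Introduction

A network of threshold neurons with symmetric weights has an energy function (Hopfield, 1982), and under parallel updates it ends in a stable state or a cycle of length two (Poljak & Sůra, 1983; Goles, Fogelman, & Pellegrin, 1985). Such a net therefore cannot reproduce every computation of an asymmetric network. Orponen (1996) proved that it can reproduce every *convergent* one, using $O(n^2)$ neurons in place of $n$. Šíma, Orponen, and Antti-Poika (2000, theorem 1) lowered the size to $6n+2$, with a slowdown by a factor of four. A continuous-time counterpart appears in Šíma and Orponen (2003).

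The proof of Šíma et al. (2000) is the simplest one we know of. It builds a symmetric binary counter by induction on the number of bits, computing the weights of each new bit from sums of the weights already chosen. A special counter neuron and its negation then drive the simulation through a four-step cycle.

After fixing notation in section 2, we prove the theorem in section 3 without this recursive construction. A single product of two linear functions per bit detects the carry, clears the lower bits, and releases them again. All bits obey the same three formulas, so the counter is checked on one three-row table. An increment takes exactly three steps, and the stage it has reached is a linear function of the counter state. The simulating neurons can thus read the stage directly, and no neurons are needed to generate control pulses. Symmetry is automatic, and one scaling factor protects the counter from the rest of the net. Section 4, which the theorem does not need, adds a stopping mechanism.

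Several ideas are inherited. The symmetric counter is due to Goles and Martínez (1989), and its use as a clock to Orponen (1996). The roles of our three neurons per bit, and the use of three neurons per simulated neuron, follow Šíma et al. (2000). Scaling weights to make backward connections harmless is standard (see Gupta & Maass, 1991; Parberry, 1994). Goles, Montealegre, Salo, and Törmä (2016) use a clock of period three to clear layers of a majority network under block-sequential updates. Quadratic polynomials with geometrically growing coefficients are also common in lower bounds for local search (e.g., Cohen, Jeavons, Kaznatcheev, van Marle, & Vazquez Alferez, 2026). No result from these works is assumed below.

## 2 Basic Notions

We write $[P]$ for 1 if the statement $P$ is true and 0 otherwise. A *network* of $n$ binary neurons has integer weights $w_{ji}$, from neuron $i$ to neuron $j$, and integer biases $w_{j0}$. The *excitation* of neuron $j$ in a state $\mathbf y\in\{0,1\}^n$, and its next value, are

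$$
\xi_j(\mathbf y)=w_{j0}+\sum_{i=1}^n w_{ji}y_i,\qquad F(\mathbf y)_j=[\xi_j(\mathbf y)\ge 0]. \tag{2.1}
$$

A *fully parallel computation* is a sequence $\mathbf y^{(t+1)}=F(\mathbf y^{(t)})$. It *converges within $t^*$ steps* if $\mathbf y^{(t^*)}$ is *stable*, that is, fixed by $F$. No state can repeat before the stable one is reached, so we may always assume $t^*\le 2^n-1$.

A *Hopfield net* is a network with $w_{ji}=w_{ij}$. It *simulates* a computation if a fixed set of its neurons displays the states of that computation at regular intervals.

We use the same letter for a neuron and its value. Any quadratic polynomial $H$ defines a network on its variables, in which the excitation of $v$ is the affine function $H_v=\partial H/\partial v$. Since $H_{uv}=H_{vu}$, this network is a Hopfield net.

## 3 An Explicit Simulation of Asymmetric Networks

Our net consists of three *registers* $\mathbf p,\mathbf q,\mathbf r$ of $n$ neurons each and a *counter* with $n$ *levels* $(a_k,b_k,c_k)$, $k=1,\dots,n$. The counter *holds* the number $\sum_k x_k2^{k-1}$, where $x_k\in\{0,1\}$, if $a_k=b_k=c_k=x_k$ for all $k$. It is *full* if it holds $2^n-1$.

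**Theorem 1.** *For every network of $n$ binary neurons there is a Hopfield net of $6n$ neurons that simulates each of its convergent fully parallel computations. If the computation converges within $t^*$ steps, the simulation converges within $4t^*$ steps.*

*More precisely, let $0\le T\le 2^n-1$. Start the net with $(\mathbf p,\mathbf q,\mathbf r)=(\mathbf y^{(0)},\mathbf 0,\mathbf 0)$ and with the counter holding $2^n-1-T$. Then $\mathbf p=\mathbf y^{(t)}$ at time $3t+1$ for $t=0,\dots,T$, and the entire net converges within $\min(3T+1,4T)$ steps.*

**Proof.** The first assertion is the case $T=t^*$ of the second. We define one polynomial for the counter and one for the registers, and then add them.

*The counter.* Put

$$
s_k=a_k-2b_k+c_k,\qquad D_k=2\sum_{i<k}13^i(3-a_i-b_i-c_i),
$$

$$
C=\sum_{k=1}^n\Big(13^k\,b_k(a_k+c_k-1)-c_k-s_kD_k\Big). \tag{3.1}
$$

Here $D_k=0$ exactly when all levels below $k$ are $111$, and $0\le 2D_k\le 12\sum_{i<k}13^i=13^k-13$. With $S_k=\sum_{i>k}s_i$, the excitations are

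$$
\begin{aligned}
C_{a_k}&=13^k(b_k+2S_k)-D_k,\\
C_{b_k}&=13^k(a_k+c_k-1+2S_k)+2D_k,\\
C_{c_k}&=13^k(b_k+2S_k)-D_k-1.
\end{aligned} \tag{3.2}
$$

By the bound on $D_k$, a level with $S_k=0$ follows the rule

$$
(a_k,\,b_k,\,c_k)\ \longmapsto\ \big(b_k\vee[D_k=0],\ \ a_k\vee c_k,\ \ b_k\big). \tag{3.3}
$$

Note that $s_k$ vanishes on both $000$ and $111$. In particular, the full counter is stable. Suppose that the counter holds a smaller number, and let $\ell$ be its lowest level equal to $000$. We claim that it adds one in three steps:

| Phase | Levels $k<\ell$ | Level $\ell$ | Levels $k>\ell$ | $s_\ell$ |
|:-:|:-:|:-:|:-:|:-:|
| 0 | $111\to111$ | $000\to100$ | unchanged | $0$ |
| 1 | $111\to111$ | $100\to110$ | unchanged | $1$ |
| 2 | $111\to000$ | $110\to111$ | unchanged | $-1$ |

The phase and $s_\ell$ refer to the state before the step. The following checks apply to all three rows.

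- For $k>\ell$ we have $S_k=0$, and $D_k>0$ because $c_\ell=0$. Rule 3.3 then fixes $000$ and $111$.
- For $k=\ell$ we have $S_k=D_k=0$, and rule 3.3 gives $000\to100\to110\to111$.
- For $k<\ell$ we have $D_k=0$ and $S_k=s_\ell$. Each excitation in equation 3.2 is $13^k(1+2s_\ell)$ or one less, so it is negative exactly in phase 2.

This proves the claim. We regard the full counter as being in phase 0. The linear functions

$$
\varphi_1=\sum_k(a_k-b_k),\qquad \varphi_2=\sum_k(b_k-c_k)
$$

are then the indicators of phases 1 and 2.

*The registers.* Let equation 2.1 describe the network to be simulated, let $M=3+\sum_{j=1}^n\sum_{i=0}^n|w_{ji}|$, and put

$$
R=\sum_{j=1}^n\Big(q_j\,\xi_j(\mathbf p)+r_j(p_j+2q_j-2)+\tfrac12p_j^2-p_j-M\varphi_2\,p_j-M(1-\varphi_1)\,q_j\Big). \tag{3.4}
$$

The excitations are

$$
\begin{aligned}
R_{p_j}&=p_j+r_j-1+\textstyle\sum_{i=1}^n w_{ij}q_i-M\varphi_2,\\
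R_{q_j}&=\xi_j(\mathbf p)+2r_j-M(1-\varphi_1),\\
R_{r_j}&=p_j+2q_j-2.
\end{aligned} \tag{3.5}
$$

A term $-M$ outweighs all the others. Hence $\mathbf p$ is cleared in phase 2, and in the other phases it becomes $\mathbf p\vee\mathbf r$ provided that $\mathbf q=\mathbf 0$. Register $\mathbf q$ is cleared outside phase 1, and in phase 1 it becomes $F(\mathbf p)$ provided that $\mathbf r=\mathbf 0$. Register $\mathbf r$ always copies $\mathbf q$. During one increment, $(\mathbf p,\mathbf q,\mathbf r)$ therefore evolves as

$$
(\mathbf y,\mathbf 0,\mathbf 0)\text{ or }(\mathbf 0,\mathbf 0,\mathbf y)
\xrightarrow{\text{phase }0}(\mathbf y,\mathbf 0,\mathbf 0)
\xrightarrow{\text{phase }1}(\mathbf y,F(\mathbf y),\mathbf 0)
\xrightarrow{\text{phase }2}(\mathbf 0,\mathbf 0,F(\mathbf y)). \tag{3.6}
$$

*The whole net.* Let $A$ be the sum of all counter variables, and take the Hopfield net defined by

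$$
H=(2Mn+1)(2C+A)+R. \tag{3.7}
$$

Its weights are integers that depend only on the given network, and its feedbacks $H_{vv}$ are 0 or 1. A register neuron $v$ has excitation $R_v$. A counter neuron $v$ has excitation $(2Mn+1)(2C_v+1)+R_v$. Since $C_v$ is an integer and $|R_v|\le 2Mn$, this is nonnegative exactly when $C_v\ge0$. Both parts thus behave as described above.

The counter performs $T$ increments and is full from time $3T$ on. By equation 3.6, the registers are $(\mathbf y^{(t)},\mathbf 0,\mathbf 0)$ at time $3t+1$ for $t=0,\dots,T$. Phase 0 preserves such a state, so the entire net is stable at time $3T+1$. This is at most $4T$ if $T\ge1$, and if $T=0$ the initial state is already stable. $\square$

## 4 Convergence Without a Time Bound

The simulation does not require $t^*$ to be known. If the counter starts at zero, which is the case $T=2^n-1$ of theorem 1, then every convergent computation is simulated and its result appears in $\mathbf p$ by time $3t^*+1$. The counter afterward runs on until it is full. The net of Šíma et al. (2000) behaves in the same way: its clock is independent of the simulated computation, and $4t^*$ bounds the time until the result is reached. In theorem 1, presetting the counter serves only to bring the clock to rest within that time as well.

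Two more neurons stop the clock without any presetting. They perform the familiar test of equality by two comparisons.

**Theorem 2.** *For every network of $n$ binary neurons there is a Hopfield net of $6n+2$ neurons with the following property. Started with $\mathbf p=\mathbf y^{(0)}$ and a fixed state of all other neurons, it simulates any computation that converges within $t^*$ steps, and the entire net converges within $3t^*+4$ steps.*

**Proof.** Add neurons $g_+$ and $g_-$, and write $g=g_++g_-$. Let $B$ be the sum of all register variables, and put

$$
G=g(\varphi_1+\varphi_2-1)+\sum_k\big(\tfrac12a_k^2-a_k\big),\qquad
E=(g_+-g_-)\sum_j2^j(p_j-q_j)-g. \tag{4.1}
$$

Take the net defined by $L^5C+L^4G+L^3A+L^2R+LB+E$. For a sufficiently large integer $L$, the excitation of $v$ has the sign of the first nonzero integer among $C_v,G_v,A_v,R_v,B_v,E_v$, and it is zero if there is none.

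A register neuron still fires exactly when $R_v\ge0$. Both new neurons are cleared in phase 0. In the other phases, $g_\pm$ fires exactly when $\pm\sum_j2^j(p_j-q_j)\ge1$. By equation 3.6, each increment therefore ends with $g=[F(\mathbf y)\ne\mathbf y]$.

A counter neuron $v$ departs from its earlier behavior exactly when $C_v=0$ and $G_v<0$. This never happens for $b_k$, since $G_{b_k}=0$, or for $c_k$, since $C_{c_k}\equiv-1\pmod{13}$. As $G_{a_k}=g+a_k-1$, it happens for $a_k$ exactly when $g=a_k=C_{a_k}=0$. Among the counter states of section 3, $a_k=C_{a_k}=0$ holds precisely for $k=\ell$ in phase 0. The only change, then, is that in phase 0 the counter stays where it is if $g=0$.

Start with $\mathbf p=\mathbf y^{(0)}$, $g_+=1$, and all other neurons at 0, and take $t^*$ minimal. The first $t^*$ increments all end with $g=1$. At time $3t^*$, either the counter is full, or one more increment follows and ends with $g=0$. In both cases the counter then remains in phase 0. One step later the registers are $(\mathbf y^{(t^*)},\mathbf 0,\mathbf 0)$ and $g=0$, and this state is stable. $\square$

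## 5 Conclusions

The linear-size simulation of convergent networks by symmetric ones follows from the polynomial in equation 3.7 and the six derivatives in equations 3.2 and 3.5. The closed form also shows what the simulation costs. The proof of theorem 1 works unchanged with any number $m$ of counter levels and $T\le2^m-1$, and it then gives $3n+3m$ neurons with weights of order $nM\cdot13^m$. Taking $m=\lceil\log_2(t^*+1)\rceil$ shows that $3n+O(\log t^*)$ neurons suffice, with weights polynomial in $n$, $t^*$, and the original weights.
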